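# A Sharp Threshold for Differential Machine Learning with Band-Limited Quantum Circuits and Exact Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametrized quantum circuits (PQCs) can be trained on the derivatives of a target as well as on its values. Manzano et al. showed that the loss $\ell_{h^k}$, which uses all derivatives up to order $k$, controls the uniform error in $N$ dimensions if $k>N/2$. They asked at which threshold such training starts to fail, and their bounds suggest failure in high dimension. We determine the threshold for periodic targets of smoothness $s>k$, exact labels at $I$ independent uniform points, and frequencies in $\{-K,\dots,K\}^N$, where $K^N\log I$ is at most a small multiple of $I$. On the unit ball of $H^s$, the minimizer of the loss has worst-case $L^2$ error of order $K^{-s}+K^{k-s}I^{-1/2}$. No procedure that sees the labels only through this loss does better, whatever its ansatz, optimizer or regularization. For the best $K$, the loss therefore matches the rate of the mean square error if $k\le N/2$, and is worse by a factor $I^{k/N-1/2}$, up to logarithms, if $k>N/2$. It fails in *low* dimension, exactly under the condition that gives uniform control. The same exponents hold in the uniform distance for $C^s$ targets.

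## 1 Introduction

Many quantum machine learning models are parametrized quantum circuits (PQCs), whose parameters a classical optimizer adjusts in response to the values of a loss function. With Pauli encodings, the output of such a circuit is a trigonometric polynomial in the data [2], and so are its derivatives. This makes PQCs natural candidates for differential machine learning (DML) [3], also called Sobolev training [4], in which the loss compares derivatives as well as values.

Manzano, Dechant, Tura and Dunjko [1] proved generalization bounds for this method. Their Theorem 7 bounds the $C^0$ distance in terms of the empirical $\ell_{h^k}$ loss when the order $k$ of the derivatives exceeds half the input dimension $N$. They also record the observation that adding gradients to the loss lowers the $L^2$ error in practice. Since their bounds suggest that the method should break down as $N$ grows, they ask for the threshold at which this happens.

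Most related results are upper bounds. Least squares on function values is analyzed in [5], and sparse recovery from gradient data in [6, 7]. For noisy labels, derivative data are known to improve learning rates [8, 9]. On the negative side, [10] gives a two-point example in which derivatives worsen a least-squares fit. In [11], the non-rigorous replica method shows that gradients can harm random feature models when the dimension grows with the sample size. In [12], the sampling variance of a gradient term is shown to make the deep Ritz method suboptimal. To our knowledge, neither the sharp $L^2$ rate of noiseless Sobolev training nor a lower bound for all ways of optimizing its loss was known.

We give two main results. Both concern periodic targets of smoothness $s>k$ and exact labels at $I$ independent uniform inputs. The circuits have frequencies in $\{-K,\dots,K\}^N$, with $K^N$ at most a small multiple of $I/\log I$.

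The first result is a lower bound. Every procedure that receives the labels only through the $\ell_{h^k}$ loss has worst-case error at least of order
$$K^{-s}+K^{k-s}I^{-1/2}.$$
The second term has a simple origin. The part of the target that the circuit cannot represent has size $K^{-s}$, but its $k$-th derivatives have size $K^{k-s}$. This part is orthogonal to the model under the integral, but on the sample it is orthogonal only up to a Monte Carlo error $I^{-1/2}$. We show that no processing of the loss removes this error.

The second result is that the minimizer of the loss attains the bound. Together they place the threshold at $k=N/2$, with failure on the side where Theorem 7 of [1] applies. For example, when $N=k=1$, the best error is $I^{-s+1/2}$ with the gradient loss and $I^{-s}$ after the gradients are discarded, up to logarithms.

Section 2 states the lower bounds, and Section 3 the upper bounds and the threshold. Section 4 compares the gradient loss with the mean square error for individual targets. Section 5 concludes, and the appendices contain the proofs.

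## 2 PQCs and loss-based training

Let $\mathbb T^N$ be $[0,2\pi]^N$ with periodic boundary conditions and normalized Lebesgue measure. For a finite set $\Omega=-\Omega\subset\mathbb Z^N$, let $V_\Omega$ be the space of real trigonometric polynomials with frequencies in $\Omega$. We write $\Omega_K=\{-K,\dots,K\}^N$ and $V_K=V_{\Omega_K}$. A circuit with $K$ Pauli encoding gates per coordinate has its output in $V_K$. If its state and observable are arbitrary, it realizes every element of $V_K$ [2].

Fix integers $N\ge1$ and $s>k\ge0$. A target is a real function $f^*\in C^k(\mathbb T^N)$. The inputs $x^1,\dots,x^I$, with $I\ge2$, are independent and uniform. We consider the empirical loss
$$D_{h^k,\lambda}(f^*,f)^2=\frac1I\sum_{i=1}^I\sum_{|\alpha|\le k}\lambda^{2|\alpha|}\big(D^\alpha f^*(x^i)-D^\alpha f(x^i)\big)^2. \tag{1}$$
The choice $\lambda=1$ gives the loss $\ell_{h^k}$ of [1], with the value term counted once as in their Appendix B. The choice $k=0$ gives the mean square error $\ell_{l^2}$.

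**Definition 1.** A *loss-based procedure* on $V_\Omega$ is a measurable, possibly randomized rule. It receives the inputs and the entire function $V_\Omega\ni f\mapsto D_{h^k,\lambda}(f^*,f)$, and returns an element of $V_\Omega$.

This covers the hybrid loop of [1] for every ansatz with frequencies in $\Omega$. It allows any optimizer, label-independent penalty or early stopping rule, and unlimited exact evaluations of the loss and its parameter derivatives. It does not cover methods that inspect the terms of (1) separately, such as mini-batching or validation on function values.

Constants $c,C,C_0>0$ depend only on $N,k,s$ unless stated otherwise, and $C_0$ is sufficiently large. We assume
$$K\ge1,\qquad 1/K\le\lambda\le1,\qquad I\ge C_0K^N\log I, \tag{2}$$
and define
$$R=K^{-s}\left(1+\frac{\lambda^{-N}(\lambda K)^{2k}}{I}\right)^{1/2}. \tag{3}$$
For $\lambda=1$ we have $R\asymp K^{-s}+K^{k-s}I^{-1/2}$.

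The remainder in the bounds of [1] contains the term $\sqrt{|\Omega|\log|\Omega|/I}$, so (2) includes the range in which that term tends to zero. Some restriction on $K$ is necessary: a model that can interpolate arbitrary labels reveals all of them through its loss.

**Theorem 1 (Lower bound in $L^2$).** *Assume (2). For every loss-based procedure on $V_K$ there is a target with $\|f^*\|_{H^s}\le1$ such that, with probability at least $1/4$, the output $f$ satisfies*
$$\|f-f^*\|_{L^2}\ge cR.$$

The target is a trigonometric polynomial of degree at most $2K$, and it is fixed before the inputs are drawn. The obstruction persists if the derivatives of the target are bounded pointwise and the error is measured in a weaker distance.

**Theorem 2 (Lower bound in $L^p$ and $C^0$).** *Assume (2) and $\lambda=1$. For every loss-based procedure on $V_K$ there is a target with $\|f^*\|_{C^s}\le1$ such that, with probability at least $1/4$,*
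$$\|f-f^*\|_{L^1}\ge \frac{cR}{\sqrt{\log(2K)}}.$$
*The same bound follows for every $L^p$ distance and for the $C^0$ distance.*

One might hope to avoid these bounds with a different encoding, for instance one with gaps or with very high frequencies. The next theorem addresses this.

**Theorem 3 (Lower bound for arbitrary integer frequencies).** *Let $k\ge1$ and $\lambda=1$. Let $\Omega=-\Omega\subset\mathbb Z^N$ be any nonempty set with $I\ge C_0|\Omega|\log^3I$. For every loss-based procedure on $V_\Omega$ there is a target with $\|f^*\|_{H^s}\le1$ such that, with probability at least $1/4$,*
$$\|f-f^*\|_{L^1}\ge c\,\big(|\Omega|\log^2I\big)^{-(s-k)/N}I^{-1/2}.$$

Theorems 1, 2 and 3 are proved in Appendix A. The idea is to reflect the target in a direction that is empirically orthogonal to the model. This leaves the whole loss function unchanged and almost preserves a Gaussian distribution of targets, yet it moves a low Fourier coefficient by a large amount.

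## 3 Matching upper bounds and the threshold

The standard analysis of least squares [5] controls the error in the norm that the loss discretizes. Here it gives $(\lambda K)^kK^{-s}$, which is too large to locate the threshold. The next theorem gives the correct order in the weaker distances.

**Theorem 4 (Upper bounds in $L^2$ and $C^0$).** *Assume (2). There is an event $\mathcal G$, depending only on the inputs and of probability at least $1-1/I$, on which (1) has a unique minimizer $\hat f$ in $V_K$. Moreover:*

1. *If $\|f^*\|_{H^s}\le1$, then $\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat f-f^*\|_{L^2}^2\big]\le CR^2$.*
2. *If $\lambda=1$, $\eta>0$ and $\|f^*\|_{C^s}\le1$, then $\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat f-f^*\|_{C^0}^2\big]\le C(K^\eta R)^2$. Here $C$ and $C_0$ also depend on $\eta$.*

The proof is in Appendix B. Part 1 for $k=0$ is due to [5].

Now take $\lambda=1$. Let $\mathcal E_k(I)$ be the infimum of the $L^2$ errors that can be guaranteed, with probability at least $4/5$, for each target in the unit ball of $H^s$. The infimum runs over all $K$ allowed by (2) and all loss-based procedures on $V_K$. Since $R$ decreases in $K$, the best choice has $K^N\asymp I/\log I$. Theorems 1, 2 and 4 then give the following.

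**Corollary 1 (The threshold).** *For large $I$,*
$$\mathcal E_k(I)\asymp\begin{cases}(I/\log I)^{-s/N},&k\le N/2,\\[2pt](I/\log I)^{-(s-k)/N}\,I^{-1/2},&k>N/2.\end{cases}$$
*For the unit ball of $C^s$, and any $L^p$ distance or the $C^0$ distance, the corresponding error is*
$$I^{-\frac{s-\max\{0,\,k-N/2\}}{N}+o(1)}.$$

In words, every derivative order beyond $N/2$ removes one order of smoothness from the learning rate. This happens even in the uniform distance, for which the loss was proposed. By Theorem 3, no set of at most $I/(C_0\log^3I)$ integer frequencies improves the second line.

Small weights on the derivatives restore the rate, but they weaken the inequality behind Theorem 7 of [1]. Let $C_\lambda$ be the best constant in
$$\|v\|_{C^0}^2\le C_\lambda^2\sum_{|\alpha|\le k}\lambda^{2|\alpha|}\|D^\alpha v\|_{L^2}^2,\qquad v\in V_K.$$
If $k>N/2$, then $C_\lambda^2\asymp\lambda^{-N}$ (Appendix B.3). Substituting this in (3) gives the trade-off.

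**Corollary 2 (The cost of a good constant).** *Assume (2) and $k>N/2$. The best worst-case $L^2$ error of loss-based procedures on $V_K$, over the unit ball of $H^s$, is of order*
$$K^{-s}\left[1+\frac{K^N}{I}\left(\frac{K^N}{C_\lambda^2}\right)^{2k/N-1}\right]^{1/2}.$$

For $K^N\asymp I/\log I$, an error of order $K^{-s}$ thus requires $C_\lambda^2$ to be within a power of $\log I$ of $K^N$. The mean square error already has the constant $C_\lambda^2=(2K+1)^N$.

## 4 An exact comparison for the gradient loss

The preceding results concern the worst case. For $k=1$ and $\lambda=1$ we can also compare the two losses for each individual target.

Fix $K\ge1$ and $f^*\in C^1(\mathbb T^N)\setminus V_K$, and let $r$ be the part of $f^*$ with frequencies outside $\Omega_K$. Let $\hat f_0$ and $\hat f_1$ minimize $\ell_{l^2}$ and $\ell_{h^1}$ over $V_K$. Each is set to zero outside its event $\mathcal G$, an exception whose probability is exponentially small in $I$.

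**Theorem 5 (Excess risk).** *As $I\to\infty$,*
$$\mathbb E\|\hat f_j-f^*\|_{L^2}^2=\|r\|_{L^2}^2+\frac{X_j}{I}+o(1/I),$$
*where $X_0=|\Omega_K|\,\|r\|_{L^2}^2$ and*
$$X_1=\sum_{\omega\in\Omega_K}\frac{\|r\|_{L^2}^2+|\omega|^2\|\nabla r\|_{L^2}^2/N}{(1+|\omega|^2)^2}.$$
*In particular:*

1. *If $N=1$, then $X_1>X_0$ for every such target.*
2. *If $N=2$, then $X_1\ge c\log(2K)\,X_0$ for every such target.*
3. *If $N\ge3$ and $K\ge K_0(N)$, then $X_1<X_0$ whenever $\|\nabla r\|_{L^2}^2\le(N-2)(K+1)^2\|r\|_{L^2}^2$.*

The proof is in Appendix B.4. In one dimension, the empirical inequality recorded in [1] is therefore reversed, in mean square and for large samples, for *every* such target. From three dimensions on, gradients help when the residual is concentrated near the frequency cutoff. The condition for this loosens as $N$ grows.

## 5 Conclusions

In the setting of Section 2, Sobolev training with $\lambda=1$ loses a power of the sample size exactly when $k>N/2$. The cause is the loss function itself, so a better ansatz or optimizer cannot remove the deficit. Raising the dimension at fixed $k$ does remove it. This agrees with the success of DML in seven dimensions discussed in [1], although that experiment lies outside our assumptions.

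These results do not contradict the generalization bounds of [1], but they limit the accuracy that minimizing the bounded loss can deliver. With exact labels, it is preferable to train with $\lambda=1/K$, which gives $R\asymp K^{-s}$, and to use the unweighted loss afterwards to assess the result.

We have not treated noisy labels, non-periodic targets after min-max scaling, or models with more than order $I/\log I$ frequencies. Our constants also depend on $N$.

## A Proof of Theorems 1, 2 and 3

### A.1 Preliminaries

Let $Jf(x)=(\lambda^{|\alpha|}D^\alpha f(x))_{|\alpha|\le k}$, a vector with $\xi=\binom{N+k}{k}$ entries. Set
$$\langle f,g\rangle=\int Jf\cdot\overline{Jg},\qquad \langle f,g\rangle_I=\frac1I\sum_i Jf(x^i)\cdot\overline{Jg(x^i)}.$$
We write $\|\cdot\|$ and $\|\cdot\|_I$ for the associated norm and seminorm, so that the loss is $\|f^*-f\|_I$. Adjoints, orthogonality and standard Gaussian vectors refer to $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_p$ for the $L^p$ norm and complexify spaces when convenient.

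Define
$$w(\omega,\nu)=\sum_{|\alpha|\le k}\lambda^{2|\alpha|}\omega^\alpha\nu^\alpha,\qquad w(\omega)=w(\omega,\omega)\asymp(1+\lambda|\omega|)^{2k}.$$
The functions $e_\omega=w(\omega)^{-1/2}e^{i\omega\cdot x}$ are orthonormal. We have $Je_\omega(x)=e^{i\omega\cdot x}p_\omega$, where the $p_\omega$ are unit vectors with $p_\omega\cdot\overline{p_\nu}=w(\omega,\nu)/\sqrt{w(\omega)w(\nu)}$.

For a symmetric frequency set $\Gamma$, let $A_\Gamma(x)$ be the map $V_\Gamma\ni v\mapsto Jv(x)$. Then
$$\|A_\Gamma(x)\|_{\rm HS}^2=|\Gamma|,\qquad \int A_\Gamma(x)^*A_\Gamma(x)\,dx=\mathrm{Id}.$$
The Gram operator $G_\Gamma=I^{-1}\sum_iA_\Gamma(x^i)^*A_\Gamma(x^i)$ represents $\langle\cdot,\cdot\rangle_I$ on $V_\Gamma$. The matrix Chernoff inequality [13, Theorem 5.1.1] gives
$$\Pr\big(\|G_\Gamma-\mathrm{Id}\|>\epsilon\big)\le2|\Gamma|\,e^{-\epsilon^2I/(3|\Gamma|)},\qquad0<\epsilon<1. \tag{4}$$

We also use the matrix Bernstein inequality [13, Theorem 6.1.1]. Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le b$, and suppose that $\|\sum\mathbb EY_iY_i^*\|$ and $\|\sum\mathbb EY_i^*Y_i\|$ are at most $\sigma^2$. Then
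$$\mathbb E\Big\|\sum_iY_i\Big\|\le\sigma\sqrt{2\log(d_1+d_2)}+\tfrac13b\log(d_1+d_2). \tag{5}$$

Finally, we use a *grid bound*, which follows from Bernstein's inequality for derivatives. The supremum norm of a scalar or matrix trigonometric polynomial with frequencies in $\Omega_L$ is at most twice its maximum on a fixed grid of $O(L^N)$ points.

### A.2 A reflection that preserves the loss

The following lemma is a version of Le Cam's two-point method.

**Lemma 1.** *Let $V$ and $W$ be two spaces of the form $V_\Gamma$. Fix inputs for which the Gram operator $G$ of $W$ satisfies $\|G-\mathrm{Id}\|\le1/20$. Let $\phi,u\in W$ with $u\ne0$, and let $\beta>0$. Suppose that*
$$\langle u,v\rangle_I=0\quad\text{for all }v\in V,\qquad|\langle u,\phi\rangle|\ge\beta\|u\|.$$
*Let $f^*=\tau g$, where $\tau>0$ and $g$ is standard Gaussian in $W$. Then the output $f$ of any loss-based procedure on $V$ satisfies*
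$$\Pr\big(|\langle f-f^*,\phi\rangle|\ge\tau\beta/20\big)\ge0.45.$$

*Proof.* Normalize $\|u\|_I=1$ and define $\rho h=h-2\langle h,u\rangle_Iu$. This map is an involution, preserves $\|\cdot\|_I$, and fixes $V$ pointwise. Hence $\|\rho h-v\|_I=\|h-v\|_I$ for all $v\in V$. The targets $h$ and $\rho h$ therefore give the same distribution of outputs.

On $W$ we have $|\det\rho|=1$ and $\langle Gu,u\rangle=1$. The relative entropy of $\rho g$ with respect to $g$ is thus
$$\tfrac12\big(\|\rho\|_{\rm HS}^2-\dim W\big)=2\big(\|u\|^2\|Gu\|^2-1\big)=2\|u\|^2\operatorname{dist}(Gu,\mathbb Ru)^2.$$
Since $\operatorname{dist}(Gu,\mathbb Ru)\le\|u\|/20$ and $\|u\|^2\le20/19$, this is at most $2/19^2$. By Pinsker's inequality, the total variation distance is at most $1/19$.

Put $\theta=\tau\beta/20$, and let $\pi(h)$ be the probability that $|\langle f-h,\phi\rangle|\ge\theta$ when the target is $h$. If $|\langle h-\rho h,\phi\rangle|\ge2\theta$, then $\pi(h)+\pi(\rho h)\ge1$. For $h=\tau g$,
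$$\langle h-\rho h,\phi\rangle=2\tau\langle g,Gu\rangle\langle u,\phi\rangle.$$
As $\|Gu\|\ge1/\|u\|$, this is a centered Gaussian variable with standard deviation at least $2\tau\beta$. Its modulus is at least $2\theta$ with probability at least $0.96$. Consequently $2\,\mathbb E\pi(\tau g)+1/19\ge0.96$, which proves the claim. ∎

We also need the size of the Gaussian target. Let $W=V_{2L}$ and $m=\dim W$. Since $1+\lambda|\nu|\ge\lambda(1+|\nu|)$, we have $\|e_\nu\|_{H^s}\le C\lambda^{-k}L^{s-k}$ for $\nu\in\Omega_{2L}$. By Markov's inequality,
$$\tau=c\,m^{-1/2}\lambda^kL^{k-s}\quad\text{gives}\quad\Pr\big(\|\tau g\|_{H^s}\le1\big)\ge0.99. \tag{6}$$
For $|\alpha|\le s$, each $D^\alpha g(x)$ is Gaussian with variance at most $Cm\lambda^{-2k}L^{2(s-k)}$. The grid bound and a union bound show that (6) also holds for the $C^s$ norm, provided that $\tau$ is divided by $C\sqrt{\log(2L)}$.

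### A.3 Proof of Theorems 1 and 2

The target $cK^{-s}\cos((K+1)x_1)$ lies in both unit balls and has $L^1$ distance at least $c'K^{-s}$ from $V_K$. This proves the theorems whenever $R\le CK^{-s}$, and in particular for bounded $K$. It remains to obtain the second term of $R$ for large $K$.

Let $V=V_K$, $W=V_{2K}$, $m=\dim W$ and $\Gamma=\Omega_{2K}\setminus\Omega_K$. Define
$$\Lambda=\{\omega\in\mathbb Z^N:\ 1\le\omega_j\le1/\lambda\text{ for all }j,\ \ \omega_1\ge1/(2\lambda)\}\subset\Omega_K.$$
Then $|\Lambda|\ge c\lambda^{-N}$, and $w(\omega)\le\xi$ on $\Lambda$. For $\omega\in\Lambda$, the function $\phi_\omega=\sqrt{2/w(\omega)}\cos(\omega\cdot x)$ is a unit vector with $|J\phi_\omega|^2\le2$.

**Lemma 2.** *Assume (2) and let $K$ be large. For each $\omega\in\Lambda$, with probability at least $0.97$, the hypotheses of Lemma 1 hold with $\phi=\phi_\omega$ and $\beta=c\sqrt{m/I}$.*

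*Proof.* Let $G$ be the Gram operator of $W$, and write $(G-\mathrm{Id})\phi=a+b$ with $a\in V$ and $b\in V_\Gamma$. Then $b=I^{-1}\sum_iY_i$, where $Y_i=A_\Gamma(x^i)^*J\phi(x^i)$.

The $Y_i$ are centered and satisfy $\|Y_i\|^2\le2m$. Their covariance is at most $2\,\mathrm{Id}$, because $\int(Jh\cdot J\phi)^2\le2\|h\|^2$. By the symmetry of $\Gamma$,
$$\mathbb E\|Y_i\|^2=\sum_{\nu\in\Gamma}\frac{w(\omega,\nu)^2}{w(\omega)w(\nu)}.$$
For $\nu\in(K,2K]^N$, all terms of $w(\omega,\nu)$ are nonnegative. Hence
$$w(\omega,\nu)\ge(\lambda^2\omega_1\nu_1)^k\ge(\lambda K/2)^k,\qquad w(\nu)\le\xi(2\lambda K)^{2k}.$$
It follows that $\mathbb E\|Y_i\|^2\ge c_1m$ for a constant $c_1>0$.

In the expansion $\|\sum Y_i\|^2=\sum\|Y_i\|^2+2\sum_{i<j}\langle Y_i,Y_j\rangle$, distinct terms are uncorrelated. The variance is therefore at most $4Im^2+8I^2m$. For large $K$ and $C_0$, Chebyshev's inequality gives
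$$\|b\|^2\ge\frac{c_1m}{2I}$$
with probability at least $0.99$. Also $\mathbb E\|a\|^2\le2m/I$, so $\|a\|^2\le200m/I$ with probability at least $0.99$.

Choose a constant $\epsilon\le1/20$ so small that these two bounds imply $2\epsilon\|a\|\le\|b\|/2$. By (4), $\|G-\mathrm{Id}\|\le\epsilon$ with probability at least $0.99$.

Assume that all three events hold. Let $v\in V$ be the projection of $b$ onto $V$ for $\langle\cdot,\cdot\rangle_I$, and let $u=b-v$. Since $b\perp V$,
$$(1-\epsilon)\|v\|^2\le\|v\|_I^2=\langle b,v\rangle_I=\langle(G-\mathrm{Id})b,v\rangle\le\epsilon\|b\|\|v\|.$$
Thus $\|v\|\le2\epsilon\|b\|$ and $0<\|u\|\le2\|b\|$. Because $\langle u,\phi\rangle_I=0$,
$$-\langle u,\phi\rangle=\langle u,(G-\mathrm{Id})\phi\rangle=\|b\|^2-\langle v,a\rangle\ge\|b\|^2/2.$$
Therefore $|\langle u,\phi\rangle|/\|u\|\ge\|b\|/4\ge c\sqrt{m/I}$. ∎

Take $f^*=\tau g$, independent of the inputs, with $\tau$ as in (6) for $L=K$. By Lemmas 1 and 2, each of the events
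$$|\langle f-f^*,\phi_\omega\rangle|\ge\theta:=c\lambda^kK^{k-s}I^{-1/2},\qquad\omega\in\Lambda,$$
has probability at least $0.43$. So, with probability at least $0.33$, at least a tenth of them occur. In that case Bessel's inequality gives
$$\|f-f^*\|_2^2\ge\sum_{\omega\in\Lambda}\frac{\langle f-f^*,\phi_\omega\rangle^2}{w(\omega)}\ge c\lambda^{-N}\theta^2.$$
By (6), this inequality and $\|f^*\|_{H^s}\le1$ hold together with probability at least $0.32$. Averaging over $g$ yields a fixed target in the unit ball for which the inequality holds with probability at least $1/4$. This proves Theorem 1.

For Theorem 2, use the $C^s$ version of (6) and the single frequency $\omega=(1,\dots,1)$. The claim follows from $|\langle h,\phi_\omega\rangle|\le\sqrt{2\xi}\,\|h\|_1$. ∎

### A.4 Proof of Theorem 3

Enlarging $\Omega$ only helps the procedure. We may therefore assume that it contains $0$ and $\pm(1,0,\dots,0)$. Put $V=V_\Omega$ and $n=|\Omega|$. For a constant $Q$, set
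$$L=\big\lceil(Qn\log^2I)^{1/N}\big\rceil,\qquad W=V_{2L},\qquad m=\dim W,\qquad\Gamma=\Omega_{2L}\setminus(\Omega_L\cup\Omega).$$
Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing first $Q$ and then $C_0$ large. In particular, $m\log I/I=o(1)$.

Write $A_i=A_\Omega(x^i)$, $T(x)=A_\Gamma(x)$ and $T_i=T(x^i)$. The operator
$$B=I^{-1}\sum_iT_i^*A_i:\ V\to V_\Gamma$$
satisfies $\langle Bv,h\rangle=\langle v,h\rangle_I$. Its summands are centered, since $\Gamma\cap\Omega=\emptyset$. We bound $B^*B$ from below.

*Diagonal terms.* The matrix $S=T(x)T(x)^*=\sum_{\nu\in\Gamma}p_\nu p_\nu^*$ does not depend on $x$, and $\|S\|\le m$. As $Q\to\infty$, we have $L\to\infty$ and $n/m\to0$. By Riemann sums, $S/m$ converges to a matrix supported on the block $|\alpha|=|\alpha'|=k$, with entries
$$4^{-N}\int_{1<|z|_\infty\le2}\frac{z^{\alpha+\alpha'}}{\sum_{|\gamma|=k}z^{2\gamma}}\,dz.$$
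This block is positive definite, since distinct monomials are linearly independent.

Let $v'=v-\int v$. Comparing Fourier coefficients gives $\sum_{|\alpha|=k}\|D^\alpha v\|_2^2\ge\|v'\|^2/\xi$. By (5), the average $I^{-1}\sum A_i^*SA_i$ differs from its mean by at most $Cm\sqrt{n\log I/I}$ in expected norm. Hence, with probability at least $0.99$,
$$I^{-2}\sum_i\langle A_i^*SA_iv,v\rangle\ge\frac mI\big(c\|v'\|^2-o(1)\|v\|^2\big)\quad\text{for all }v\in V. \tag{7}$$

*Off-diagonal terms.* We use decoupling by a random subset [14, Section 6.1]. For $E\subset\{1,\dots,I\}$, let $B_E=I^{-1}\sum_{i\in E}T_i^*A_i$. The off-diagonal part of $B^*B$ is four times the average of $B_E^*B_{E^c}$ over all subsets $E$.

Fix $E$, and write $B'=B_{E^c}$ and $M=\sup_x\|T(x)B'\|$. We apply (5) three times.

First, the summands of $B'$ have norm at most $\sqrt{nm}/I$, and $\sigma^2\le m/I$. Thus
$$\mathbb E\|B'\|\le C\sqrt{m\log I/I}.$$

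Second, for fixed $x$, the summands of $T(x)B'$ have norm at most $m\sqrt n/I$. Since $\mathbb E\|T(x)T_j^*\|_{\rm HS}^2\le m$, we have $\sigma^2\le nm/I$. Apply (5) to the block-diagonal matrix formed from the points of the grid bound. This gives
$$\mathbb EM\le C\sqrt{nm\log I/I}.$$

Third, condition on the inputs in $E^c$. The summands $I^{-1}A_i^*T_iB'$ of $B_E^*B'$ are independent and centered. They have norm at most $\sqrt nM/I$, and $\sigma^2\le\max\{M^2,n\|B'\|^2\}/I$. Therefore
$$\mathbb E\|B_E^*B'\|\le C\sqrt{\frac{\log I}{I}}\ \mathbb E\big(M+\sqrt n\|B'\|\big)\le\frac{C\sqrt{nm}\log I}{I}=o(1)\frac mI.$$

Combining this with (7), Markov's inequality and (4), we find an event of probability at least $0.97$ on which the Gram operators of $V$ and $W$ are within $o(1)$ of the identity, and
$$\|Bv\|^2\ge\frac mI\big(c\|v'\|^2-o(1)\|v\|^2\big)\quad\text{for all }v\in V.$$

*The direction of reflection.* Define $\Psi:V_{\Gamma\cup\{0\}}\to V$ by $\langle\Psi h,v\rangle=\langle h,v\rangle_I$. On the event above, $|\langle v,1\rangle_I-\int v|\le o(1)\|v\|$. Since $m\le I$ and $\|v\|^2=\|v'\|^2+(\int v)^2$,
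$$\|\Psi^*v\|^2=\|Bv\|^2+\langle v,1\rangle_I^2\ge c\,\frac mI\|v\|^2.$$
So $\Psi$ has a right inverse of norm at most $C\sqrt{I/m}$.

Let $\phi\in V\cap W$ be the normalized function $\cos x_1$. Choose $h$ with $\Psi h=G_\Omega\phi$ and $\|h\|\le C\sqrt{I/m}$. Then $u=\phi-h\in W$ is empirically orthogonal to $V$. It also satisfies $\langle u,\phi\rangle=1$ and $\|u\|\le C\sqrt{I/m}$.

Lemma 1 now applies with $\beta=c\sqrt{m/I}$. With $\tau$ from (6), we obtain $\|f-f^*\|_1\ge cL^{k-s}I^{-1/2}$ and $\|f^*\|_{H^s}\le1$ with probability at least $0.45\cdot0.97-0.01>1/4$. Averaging over $g$ completes the proof. ∎

## B Proof of Theorems 4 and 5

We need to estimate each Fourier coefficient of the minimizer at the scale $I^{-1/2}$. For $k=0$ and the constant coefficient, [16] obtains this scale under a leverage condition, which for Fourier bases requires $|\Omega|^2=o(I)$. To reach $|\Omega|\asymp I/\log I$, we combine translation invariance with a moment estimate that can be absorbed into itself. A similar use of variance inequalities is familiar from stochastic homogenization [17].

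Let $n=|\Omega_K|$, $A_i=A_{\Omega_K}(x^i)$, $G=G_{\Omega_K}$ and $G_i=G-A_i^*A_i/I$. Define
$$\mathcal G=\{G\succeq\tfrac12\mathrm{Id}\},\qquad\mathcal G_i=\{G_i\succeq\tfrac12\mathrm{Id}\}\subset\mathcal G,\qquad\Sigma=\sum_{\omega\in\Omega_K}\frac1{w(\omega)}\ge1.$$
Fix $q\ge2$. Constants may now depend on $q$. For large $C_0$, (4) and $\|A_i^*A_i\|\le n$ give $\Pr(\mathcal G_i^c)\le I^{-3q}$.

Put
$$Ph=\mathbf 1_{\mathcal G}\,G^{-1}I^{-1}\sum_iA_i^*Jh(x^i).$$
On $\mathcal G$, this is the unique minimizer of the loss for the target $h$. If $r$ is the part of $f^*$ with frequencies outside $\Omega_K$, then on $\mathcal G$,
$$\hat f-f^*=Pr-r,\qquad\|\hat f-f^*\|_2^2=\|r\|_2^2+\|Pr\|_2^2. \tag{8}$$

### B.1 Translation invariance

Translating all inputs by $t$ preserves their distribution and the event $\mathcal G$. It replaces $\langle Pr,e_\omega\rangle$ by $e^{-i\omega\cdot t}\langle P[r(\cdot+t)],e_\omega\rangle$. As a function of $t$, the last inner product is continuous and has Fourier coefficients $\langle r,e_\nu\rangle\langle Pe_\nu,e_\omega\rangle$.

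Averaging over $t$ and using Parseval's identity, we obtain, for every $r\in C^k$ without frequencies in $\Omega_K$,
$$\mathbb E\,Pr=0,\qquad\mathbb E|\langle Pr,e_\omega\rangle|^2=\sum_{\nu\notin\Omega_K}|\langle r,e_\nu\rangle|^2\,\mathbb E|\langle Pe_\nu,e_\omega\rangle|^2. \tag{9}$$
Similarly, $\mathbb E[\mathbf 1_{\mathcal G}G^{-1}]$ commutes with translations. It is therefore diagonal in the basis $(e_\omega)$, and its norm is at most $2$.

### B.2 Moment estimates

We treat two cases together:

- (a) $v_0=0$ and $y=Jr$, where $r$ has no frequencies in $\Omega_K$ and $|Jr|\le1$;
- (b) $v_0=e_\omega$ with $\omega\in\Omega_K$, and $y=0$.

Define
$$v=\mathbf 1_{\mathcal G}G^{-1}\Big(v_0+\frac1I\sum_jA_j^*y(x^j)\Big),\qquad v_i=\mathbf 1_{\mathcal G_i}G_i^{-1}\Big(v_0+\frac1I\sum_{j\ne i}A_j^*y(x^j)\Big),$$
and let $d_i=|y(x^i)-A_iv_i|$. Both $\|v\|$ and $\|v_i\|$ are at most $4\sqrt n$. By B.1, $|J\,\mathbb Ev|\le2$ everywhere.

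On $\mathcal G_i$, multiplication by $G$ verifies the identities
$$v-v_i=\frac1IG^{-1}A_i^*\big(y(x^i)-A_iv_i\big),\qquad G^{-1}A_i^*=G_i^{-1}A_i^*\Big(\mathrm{Id}+\frac1IA_iG_i^{-1}A_i^*\Big)^{-1}. \tag{10}$$
The last factor in the second identity is a contraction.

**Lemma 3.** *In both cases, $\mathbb E\,d_i^q\le C$. In case (a), also*
$$\big(\mathbb E\|v\|_q^q\big)^{1/q}\le Cn^{1/q}\sqrt{\Sigma/I}.$$

*Proof.* We use the moment form of the Efron–Stein inequality [15, Theorem 2]. Let $Z$ be a function of the inputs, and let $Z_i'$ be obtained by resampling $x^i$. Then
$$\mathbb E|Z-\mathbb EZ|^q\le C\,\mathbb E\Big(\sum_i\mathbb E\big[|Z-Z_i'|^2\,\big|\,x^1,\dots,x^I\big]\Big)^{q/2}.$$
Let $\mathbb E_i$ denote integration over $x^i$. For any $Z_i$ that does not depend on $x^i$, it follows that
$$\mathbb E|Z-\mathbb EZ|^q\le C\,\mathbb E\Big(\sum_i\big(|Z-Z_i|^2+\mathbb E_i|Z-Z_i|^2\big)\Big)^{q/2}. \tag{11}$$

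Fix $|\alpha|\le k$, and let $t_x$ be the functional $h\mapsto\lambda^{|\alpha|}D^\alpha h(x)$ on $V_K$. Its squared norm $\Sigma_\alpha\le n$ does not depend on $x$, and $\Sigma_0=\Sigma$. Moreover, $\int|t_xh|^2dx\le\|h\|^2$.

Set $\kappa_i(x)=\mathbf 1_{\mathcal G_i}I^{-2}|t_xG^{-1}A_i^*|^2$. By (10),
$$|t_x(v-v_i)|^2\le\kappa_i(x)d_i^2+16n^2\,\mathbf 1_{\mathcal G_i^c}.$$
The weights $\kappa_i$ satisfy
$$\sum_i\kappa_i(x)\le\frac{2\Sigma_\alpha}I,\qquad\mathbb E_i\kappa_i(x)\le\frac{4\Sigma_\alpha}{I^2},\qquad\int\kappa_i(x)\,dx\le\frac{4n}{I^2}.$$
The first bound uses $\sum A_i^*A_i=IG$. The second uses the contraction in (10) and $\mathbb E_iA_i^*A_i=\mathrm{Id}$. The third uses $\|G^{-1}A_i^*\|_{\rm HS}^2\le4n$.

By Hölder's inequality and the first two bounds,
$$\Big(\sum_i\big(\kappa_id_i^2+\mathbb E_i[\kappa_id_i^2]\big)\Big)^{q/2}\le\Big(\frac{6\Sigma_\alpha}I\Big)^{q/2-1}\sum_i\big(\kappa_id_i^q+\mathbb E_i[\kappa_id_i^q]\big).$$

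Write $\|F\|_{(q)}=(\mathbb E\int|F(x)|^qdx)^{1/q}$ and $d=(\mathbb Ed_1^q)^{1/q}<\infty$. Apply (11) with $Z=t_xv$ and $Z_i=t_xv_i$, integrate over $x$, and use the third bound. The exceptional events contribute at most $Cn\sqrt I\,\Pr(\mathcal G_1^c)^{1/q}\le C/I$. We obtain
$$\big\|\lambda^{|\alpha|}D^\alpha(v-\mathbb Ev)\big\|_{(q)}\le C\Big(\frac{\Sigma_\alpha}I\Big)^{1/2-1/q}\Big(\frac nI\Big)^{1/q}d+\frac CI. \tag{12}$$
Summing over $\alpha$ gives $\|Jv\|_{(q)}\le2+C\sqrt{n/I}\,d+C/I$.

Since $x^1$ is uniform and independent of $v_1$, we have $d=\|y-Jv_1\|_{(q)}$. By (10),
$$|J(v-v_1)(x)|\le\frac{2n}{I}d_1+4n\,\mathbf 1_{\mathcal G_1^c}.$$
Consequently,
$$d\le3+C\sqrt{n/I}\;d+C/I.$$
For large $C_0$ the middle term can be absorbed, so $d\le C$. The second claim is (12) with $\alpha=0$, using $\mathbb Ev=0$ and $\Sigma\ge1$. ∎

**Lemma 4.** *For $\omega\in\Omega_K$ and $\nu\notin\Omega_K$, we have $\mathbb E|\langle Pe_\nu,e_\omega\rangle|^2\le C/I$.*

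*Proof.* Take case (a) with $r=e_\nu$, and let $d_i'$ be the quantity $d_i$ of case (b). On $\mathcal G_i$, (10) gives
$$|\langle v-v_i,e_\omega\rangle|\le\frac{d_i}{I}\,|A_iG^{-1}e_\omega|\le\frac{d_i}{I}\,|A_iG_i^{-1}e_\omega|=\frac{d_id_i'}I.$$
Outside $\mathcal G_i$, the left-hand side is at most $4\sqrt n$. Since $\mathbb Ev=0$, (11) with exponent $2$ yields
$$\mathbb E|\langle v,e_\omega\rangle|^2\le\frac CI\,\mathbb E\big[d_1^2d_1'^2\big]+CnI\Pr(\mathcal G_1^c).$$
The Cauchy–Schwarz inequality and Lemma 3 with $q=4$ finish the proof. ∎

### B.3 Proof of Theorem 4

A dyadic decomposition of the frequencies gives
$$\Sigma\le C\lambda^{-N}\sum_{0\le j\le\log_2(2\lambda K)}2^{j(N-2k)}.$$
If $2k>N$, then $\Sigma\le C\lambda^{-N}$. If $2k\le N$, then $\Sigma(\lambda K)^{2k}\le CK^N\log(2K)\le CI$. In both cases,
$$K^{-2s}\Big(1+\frac{\Sigma(\lambda K)^{2k}}I\Big)\le CR^2. \tag{13}$$

For part 1, the bound $\|f^*\|_{H^s}\le1$ implies $\|r\|_2\le CK^{-s}$ and $\|r\|\le C(\lambda K)^kK^{-s}$. By (9) and Lemma 4,
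$$\mathbb E\|Pr\|_2^2=\sum_{\omega\in\Omega_K}\frac{\mathbb E|\langle Pr,e_\omega\rangle|^2}{w(\omega)}\le\frac{C\Sigma}I\|r\|^2.$$
The claim follows from (8) and (13).

For part 2, the Lebesgue constant of the cubic partial Fourier sum is $O(\log^N(2K))$. Together with Jackson's theorem, this gives
$$\|D^\alpha r\|_\infty\le CK^{|\alpha|-s}\log^N(2K),\qquad|\alpha|\le k.$$
Apply Lemma 3 to $r/\sup|Jr|$, and then Nikolskii's inequality $\|v\|_\infty\le CK^{N/q}\|v\|_q$ on $V_K$. We find
$$\big(\mathbb E\|Pr\|_\infty^2\big)^{1/2}\le CK^{2N/q}\log^N(2K)\,K^{k-s}\sqrt{\Sigma/I}.$$
Choosing $q>2N/\eta$ and using (8) and (13) completes the proof. ∎

For Corollary 2, the Cauchy–Schwarz inequality gives $C_\lambda^2=\Sigma$, with equality attained at $v=\sum_{\omega\in\Omega_K} w(\omega)^{-1}e^{i\omega\cdot x}$. The frequencies in $\Lambda$ give $\Sigma\ge c\lambda^{-N}$. Hence $C_\lambda^2\asymp\lambda^{-N}$ when $2k>N$.

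### B.4 Proof of Theorem 5

We have $\sqrt I\,Pr=\mathbf 1_{\mathcal G}G^{-1}\zeta$, where $\zeta=I^{-1/2}\sum_iA_i^*Jr(x^i)$. The summands are centered and bounded, so the fourth moments of $\zeta$ are bounded in $I$. The operator $\mathbf 1_{\mathcal G}G^{-1}$ is bounded and tends to the identity in probability. Hence
$$\lim_{I\to\infty}I\,\mathbb E\|Pr\|_2^2=\mathbb E\|\zeta\|_2^2=\sum_\nu|\hat r(\nu)|^2\sum_{\omega\in\Omega_K}\frac{w(\omega,\nu)^2}{w(\omega)^2},$$
where $\hat r(\nu)$ are the Fourier coefficients of $r$.

For $k=0$, the inner sum equals $n$. For $k=1$, we have $w(\omega,\nu)=1+\omega\cdot\nu$. By the symmetries of the cube, the inner sum then equals $a+b|\nu|^2$, where
$$a=\sum_{\omega\in\Omega_K}\frac1{(1+|\omega|^2)^2},\qquad b=\frac1N\sum_{\omega\in\Omega_K}\frac{|\omega|^2}{(1+|\omega|^2)^2}.$$
Together with (8) and (4), this proves the expansion.

For the three comparisons, note that $\|\nabla r\|_2^2\ge(K+1)^2\|r\|_2^2$.

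If $N=1$, then $a\ge3/2$ and $b\ge1/2$. So $X_1-X_0\ge\frac12\big((K-1)^2+1\big)\|r\|_2^2>0$.

If $N=2$, then $b\ge c\log(2K)$ and $n\le4(K+1)^2$, which gives the second claim.

If $N\ge3$, then as $K\to\infty$,
$$\frac an\to0,\qquad\frac{(K+1)^2b}{n}\to\frac1{N2^N}\int_{[-1,1]^N}\frac{dz}{|z|^2}<\frac1{N-2}.$$
The strict inequality holds because the mean of $|z|^{-2}$ over the cube is smaller than its mean $N/(N-2)$ over the unit ball. Under the stated condition on $r$, it follows that $X_1<X_0$ for all large $K$. ∎
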